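# Active Learning with Long Examples: Clipped Maximum Model Change Is Nearly Minimax Optimal under Logistic Noise and Regular Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Model Change (MMC) queries the longest example inside the margin, while simple margin queries the example closest to the boundary. We determine what this preference for length is worth. The task is to learn a homogeneous halfspace in dimension $d\ge4$ to angle $\varepsilon$, using $n$ labels from a pool of $N$ independent examples. Labels follow a logistic model whose weight norm is known within a factor of two. The norm of an example has an arbitrary law. Its direction, given the norm, satisfies a regularity condition that holds for the uniform law and for directions of isotropic log-concave vectors. A single quantity $\mathcal M(N,n,\varepsilon)$, the total squared model change available within the budget, governs the problem. Every learner needs $\mathcal M=\Omega(d)$ and $n=\Omega(d\ln\frac1\varepsilon)$. Conversely, if $\mathcal M\ge Cd$, a clipped batch version of MMC succeeds with $n+O((d+\ln\ln\frac1\varepsilon)\ln\frac1\varepsilon)$ labels. For $d\ge\ln\ln\frac1\varepsilon$, this determines the tradeoff between labels and pool size up to constant factors. On multivariate Student features with a polynomially large pool, the method saves exponentially many labels over both passive learning and simple margin.

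**Keywords:** Active Learning, Maximum Model Change, Minimax Bounds, Heavy Tails.

## 1 Introduction

A pool-based active learner has two resources: a supply of unlabeled examples and a smaller budget of labels. A theory of such learners should say how one resource can be exchanged for the other, and which query rule obtains the best exchange. With noisy labels, the usual advice to query near the decision boundary is incomplete, because the labels there are close to coin flips.

Cai et al. [1] proposed a rule for support vector machines (SVMs) that uses a second property of an example. They estimate how much an example changes the model by the length of its hinge loss gradient. The resulting rule, Maximum Model Change (MMC), selects the example of largest norm inside the margin. In their experiments it outperforms the simple margin rule [2], and they suggest that larger changes give faster convergence. Their theorem does not test this explanation. It is a perceptron bound for separable data that applies to any choice of example in the margin, and it becomes weaker as the norms grow.

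We prove that the explanation is right under logistic noise. Rotating the boundary by a small angle changes the score of a long example much more than that of a short one. Squared model change, suitably clipped, bounds the information that any adaptive learner can collect. When the directions of the examples are regular, collecting it greedily is also enough to learn.

Our contributions are listed below. They concern homogeneous halfspaces in dimension $d\ge4$. Except where stated, labels are logistic with a weight norm known within a factor of two.

- **A lower bound.** On every distribution, an accurate learner must collect total normalized model change $\Omega(d)$ (Theorem 1).
- **A nearly matching algorithm.** For regular directions and any law of the norm, clipped MMC with logistic retraining meets the lower bound. It loses constant factors in $N$ and $n$, and an additive $O(\ln\frac1\varepsilon\ln\ln\frac1\varepsilon)$ labels. It does not need to know the law of the norm (Theorem 2).
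- **Unknown noise.** For spherically symmetric features, hinge gradient steps give the same guarantee under any unknown monotone link with a known lower bound on its slope near zero (Theorem 3).
- **A separation.** If norm and direction are independent, simple margin obeys a lower bound that no pool size or retraining rule can improve. On Student features, its gap to clipped MMC is exponential (Theorem 4 and Section 6).
- **A dichotomy.** For regular directions and a pool proportional to the passive sample size, active learning saves more than a constant factor exactly when $\mathbb E\|x\|=\infty$ (Corollary 1).

Section 2 discusses earlier work, and Section 3 describes the method. Section 4 proves the main bounds. Section 5 treats simple margin, Section 6 computes explicit rates, and Section 7 concludes.

## 2 Related Work

We first review margin-based learning, and then work on model change and logistic models.

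### 2.1 Margin-Based Active Learning

1. **Localization.** Sampling in shrinking bands gives label bounds logarithmic in $1/\varepsilon$ for noiseless or mildly corrupted halfspaces under uniform and log-concave laws [3,4,5]. We take the organization into rounds from these papers. Our regularity condition is a relative of the "well-behaved" distributions of [6].
2. **Noise near the boundary.** When label probabilities approach $1/2$ at the boundary, worst-case label complexity is polynomial in $1/\varepsilon$ [7,8]. These lower bounds use bounded features.
3. **Uncertainty sampling.** Mussmann and Liang [9] analyze its asymptotic data efficiency for logistic regression. Țifrea et al. [10] show that it can lose to passive learning in high dimension. Our separation has a different cause and already occurs in fixed dimension.

### 2.2 Model Change and Logistic Models

1. **Gradient length.** This criterion goes back to Settles et al. [11]. Yang and Loog [12] observe that MMC trades uncertainty against norm, and evaluate it empirically.
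2. **Fisher information.** Zhang and Oles [13] select examples by Fisher information. Chaudhuri et al. [14] attain the optimal leading term once the budget exceeds a problem-dependent threshold.
3. **Extreme examples.** The idea that extreme covariates let the error decrease with the pool size appears in subdata selection, for linear [15] and logistic [16] regression.
4. **Finite-sample active learning.** Gentile et al. [17] give pool-based rates for bounded features. Zhou et al. [18] come within a polynomial of the optimal label complexity on each instance, up to logarithms.
5. **Passive learning.** Hsu and Mazumdar [19] identify three sample complexity regimes for Gaussian features. These appear below as a special case with $n=N$.

To our knowledge, none of these works gives matching finite-sample bounds jointly in $N,n,d,\varepsilon$ for arbitrary laws of the norm.

## 3 Clipped Maximum Model Change

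This section fixes the model, defines the available model change, and presents the algorithm.

### 3.1 Setting

Let $d\ge4$ and $0<\varepsilon\le1/200$. The pool contains $N$ independent draws from a distribution $P$ on $\mathbb R^d\setminus\{0\}$. Each example receives one label, drawn independently and fixed thereafter, with

$$\Pr(y=1\mid x)=\sigma(w^*\cdot x),\qquad \sigma(s)=\frac1{1+e^{-s}},\qquad 1\le\|w^*\|\le2 .$$

Other noise scales are obtained by rescaling $P$. A learner sees the pool and adaptively requests at most $n$ labels. It is **$\varepsilon$-accurate** if, for every such $w^*$, its output is within angle $\varepsilon$ of $w^*$ with probability at least $0.9$. In the lower bounds the learner may know $P$.

Write $x=rz$, where $r=\|x\|/\sqrt d$ and $\|z\|=\sqrt d$. Relative to a unit vector $w$, decompose any vector as $v=v_\parallel w+v_\perp$. For $b>0$, let $S_bz=(z_\parallel/b)w+z_\perp$. This map stretches the band $|w\cdot z|\le b$ to half-width one.

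**Definition 1.** For $\kappa\ge1$, the distribution $P$ is **$\kappa$-regular** if the following hold conditionally on $r$, for every unit vector $w$.

- **(R1)** For all $b>0$, $s\ge0$ and unit $v\perp w$,
$$\Pr(|w\cdot z|\le b,\ |v\cdot z|\ge s)\le\kappa\min\{1,b\}e^{-s/\kappa}.$$
- **(R2)** For all $0<b\le1$ and unit $f,g$ with $\angle(f,g)\ge1/30$,
$$\Pr(|w\cdot z|\le b,\ f\cdot S_bz\ge0,\ g\cdot S_bz\le-1/\kappa)\ge b/\kappa .$$

Nothing is assumed about the law of $r$. Section 4.4 verifies the definition for log-concave directions. Taking $s=0$ in (R1) and $f=-g$ in (R2) gives

$$\min\{1,b\}/\kappa\le\Pr(|w\cdot z|\le b\mid r)\le\kappa\min\{1,b\}.\tag{1}$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

### 3.2 Available Model Change

Inside the margin, the hinge gradient has length $\|x\|$ for either label [1]. A label carries at most one bit, so length cannot remain useful indefinitely. At angular scale $\eta\in(0,1]$ we clip each example and normalize its squared model change:

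$$x^\eta=\min\{r,1/\eta\}\,z,\qquad m_\eta(r)=\frac{\eta^2}{d}\|x^\eta\|^2=\min\{1,\eta^2r^2\}.$$

The margin of a unit vector $w$ is $\{x:|w\cdot x^\eta|\le1\}$. By (1), its probability given $r$ is within a factor $\kappa$ of

$$p_\eta(r)=\min\{1,\max\{\eta,1/r\}\}.$$

Suppose that we query a fraction $q(r)$ of the examples in the margin. The **available model change** is

$$\mathcal M(N,n,\eta)=\sup\big\{N\,\mathbb E[q\,p_\eta m_\eta]\ :\ 0\le q\le1,\ N\,\mathbb E[q\,p_\eta]\le n\big\}.\tag{2}$$

This is a population version of the sum of the $n$ largest squared model changes. It is nondecreasing in $N$ and $n$, and multiplying both by $a$ multiplies it by $a$. For $1\le a\le1/\eta$ we have $p_\eta\le p_{a\eta}\le ap_\eta$ and $m_{a\eta}\le a^2m_\eta$. Hence

$$\mathcal M(N,n,a\eta)\le a^3\mathcal M(N,n,\eta).\tag{3}$$

---

**Algorithm 1.** Clipped MMC

**Input:** the pool, $\varepsilon$, a failure probability $\delta\le0.1$, and a constant $C_1=C_1(\kappa)\ge4$.

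Set $w=e_1$ and $K=\lfloor\log_2(1/\varepsilon)\rfloor$. For $k=0,\dots,K$:

1. Set $\eta=2^{-k}$, $t_k=3d+\ln(16(K-k+1)^2/\delta)$ and $\tau_k=C_1t_k$.
2. List the pool examples with $|w\cdot x^\eta|\le1$ by decreasing norm, breaking ties by index. Let $B$ be the shortest prefix with $\sum_{i\in B}m_\eta(r_i)\ge\tau_k$, or the whole list if there is none. Request the labels in $B$ that are not yet known.
3. Over $W=\{v:\|v\|\le2,\ \|v_\perp\|\le2\eta\}$, find a minimizer $\hat w$ of
$$\sum_{i\in B}\frac{\|x_i^\eta\|}{\|x_i\|}\ln\big(1+e^{-y_iv\cdot x_i}\big).$$
4. If $\hat w\ne0$, round the coordinates of $\hat w/\|\hat w\|$ to the nearest multiples of $\eta/(4\sqrt d)$, and normalize the result to obtain the new $w$.

**Output:** $w$.

---

Step 2 is the selection rule of [1], with margin parameter one, applied to clipped examples. The rounding lets us analyze repeated use of the same pool and the same noisy labels.

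### 3.3 Computational Complexity

The norms are sorted once. Each of the $O(\ln\frac1\varepsilon)$ rounds then takes $O(Nd)$ operations for selection and solves one convex problem in $d$ variables. The variant in Section 4.3 needs no convex solver.

## 4 Theoretical Analysis

We show that model change of order $d$ is necessary, and then that it is sufficient.

### 4.1 Necessity

**Theorem 1 (Lower bound).** *Let $P$ be any distribution. Let $\eta=100\varepsilon$, and draw $w^*$ uniformly from the ball of radius $\eta$ about $\frac32e_1$. Every $\varepsilon$-accurate learner satisfies*

$$\mathbb E\sum_{i\ \mathrm{queried}}m_\eta(r_i)\,e^{-|w^*\cdot x_i^\eta|/2}\ge c_0d
\qquad\text{and}\qquad n\ge c_0d\ln\frac1\varepsilon,\tag{4}$$

*where $c_0>0$ is absolute. If $P$ is $\kappa$-regular, then also $\mathcal M(N,n,\varepsilon)\ge cd$.*

*Proof.* Let $Y$ be the sequence of received labels. Let $I$ be the mutual information between $w^*$ and $Y$, given the pool and the learner's random bits.

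*Information needed.* For now allow any prior radius $\eta\le1/2$. The points of the prior ball within angle $\varepsilon$ of a fixed vector lie in a cylinder of radius $2\varepsilon$ and length $2\eta$. The volumes of unit balls satisfy $V_d\ge2V_{d-1}/d$. The prior mass of these points is therefore at most $d(2\varepsilon/\eta)^{d-1}\le(4\varepsilon/\eta)^{d-1}$. Fano's inequality gives

$$I\ge0.9(d-1)\ln\frac{\eta}{4\varepsilon}-\ln2 .$$

With $\eta=1/2$ and $I\le n\ln2$, this proves the second part of (4). With $\eta=100\varepsilon$, it gives $I\ge d+d\ln2$.

*Information available.* We use a standard mixture bound (see, e.g., [20]), with a reference model built from clipped examples. Fix the pool and the random bits. Let $Q_v$ be the law of $Y$ under target $v$. Let $\tilde Q_v$ be its law when the label probabilities are $\sigma(v\cdot x^\eta)$ instead. Let $\bar Q$ be the average of $\tilde Q_v$ over the ball of radius $2\eta$ about $\frac32e_1$.

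Take $\xi$ uniform in the ball of radius $\eta$ about zero. For $w^*$ in the prior ball, $\bar Q\ge2^{-d}\,\mathbb E_\xi\tilde Q_{w^*+\xi}$. Jensen's inequality and the chain rule yield

$$\mathrm{KL}(Q_{w^*}\|\bar Q)\le d\ln2+\mathbb E_{Q_{w^*}}\sum_{i\ \mathrm{queried}}\mathbb E_\xi\,\mathrm{kl}\big(w^*\cdot x_i,(w^*+\xi)\cdot x_i^\eta\big).\tag{5}$$

Here $\mathrm{kl}(a,b)$ is the divergence between Bernoulli laws with means $\sigma(a)$ and $\sigma(b)$. The queries in (5) are generated under $w^*$, so they are independent of $\xi$, however adaptive the learner is.

For one example put $u=w^*\cdot x^\eta$ and $g=\xi\cdot x^\eta$. Then $\mathbb Ee^{sg}\le e^{s^2m_\eta(r)/2}$ for all real $s$. If $x=x^\eta$, the inequality $\sigma'(s)\le e^{-|s|}$ gives

$$\mathbb E_\xi\,\mathrm{kl}(u,u+g)\le\tfrac12e^{-|u|}\,\mathbb E[g^2e^{|g|}]\le Cm_\eta(r)e^{-|u|}.$$

Otherwise $m_\eta(r)=1$, and $w^*\cdot x$ is $u$ times a factor larger than one. By symmetry assume $u\ge0$. Divergence is at most cross-entropy, so

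$$\mathrm{kl}(w^*\cdot x,u+g)\le e^{-u-g}+e^{-u}(1+u+|g|).$$

In both cases the average over $\xi$ is at most $Cm_\eta(r)e^{-|u|/2}$, with $C$ absolute. Since $I\le\mathbb E\,\mathrm{KL}(Q_{w^*}\|\bar Q)$, the first part of (4) follows.

*The pool constraint.* If $P$ is regular, integrating (1) gives $\mathbb E[e^{-|w^*\cdot x^\eta|/2}\mid r]\le2\kappa p_\eta(r)$. Therefore

$$q(r)=\frac1{2\kappa Np_\eta(r)}\sum_{i=1}^N\mathbb E\big[\mathbf 1\{i\text{ queried}\}\,e^{-|w^*\cdot x_i^\eta|/2}\mid r_i=r\big]$$

is feasible in (2). By (4), its value is at least $c_0d/(2\kappa)$. Now apply (3) with $a=100$. □

### 4.2 Sufficiency

**Theorem 2 (Upper bound).** *Let $P$ be $\kappa$-regular, let $C_1$ be sufficiently large, and put $D=d+\ln(1/\delta)$. If $\mathcal M(N,n,\varepsilon)\ge CD$, then with probability at least $1-\delta$, Algorithm 1 returns a vector within angle $\varepsilon$ of $w^*$ and requests at most*

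$$n+C\Big(D+\ln\ln\frac1\varepsilon\Big)\ln\frac1\varepsilon$$

*labels.*

We first analyze one round for a fixed, nonrandom $w$.

**Lemma 1 (Progress).** *Fix a unit vector $w$ with $\sin\angle(w,w^*)\le\eta$, and let $t\ge d$. Condition on all norms and on which examples lie in the margin. Suppose that $H:=\sum_{i\in B}m_\eta(r_i)\ge C_1t$. Then, with conditional probability at least $1-6e^{-t}$, every minimizer $\hat w$ in Step 3 is nonzero and satisfies $\angle(\hat w,w^*)\le\eta/4$.*

*Proof.* The conditioning determines $B$ and leaves its labeled examples independent. For $i\in B$ put

$$\rho_i=\min\{r_i,1/\eta\},\quad b_i=p_\eta(r_i),\quad a_i=\min\{1,\rho_i\},\quad m_i=\eta^2\rho_i^2,\quad \tilde z_i=S_{b_i}z_i .$$

Call $i$ *long* if $r_i\ge1/\eta$, and *short* otherwise. Let $J=\sum_{i\text{ short}}a_i^2$. By (R1) and (1), every unit projection of $\tilde z_i$ has conditional subexponential norm at most $C$. Every event in (R2) with $b=b_i$ has conditional probability at least $\kappa^{-2}$.

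Define $A_iv=a_iv_\parallel w+\rho_iv_\perp$ and $Tv=v_\parallel w+v_\perp/\eta$. Since $a_i=\rho_ib_i$ and $m_i\le a_i^2$,

$$v\cdot x_i^\eta=A_iv\cdot\tilde z_i,\qquad \|A_iv\|^2\ge\max\{m_i\|Tv\|^2,\ a_i^2v_\parallel^2\}.\tag{6}$$

For long $i$ we have $A_i=T$ and $a_i=m_i=1$. For $v\in W$, both $\|A_iv\|$ and $\|Tv\|$ are at most 3. Also $w^*\in W$ and $\|Tw^*\|\ge1$.

Write $\Delta=v-w^*$. At a minimizer $v=\hat w$, first-order optimality gives

$$F(v):=\sum_{i\in B}\big(\sigma(v\cdot x_i)-\sigma(w^*\cdot x_i)\big)\,\Delta\cdot x_i^\eta\le\zeta\cdot\Delta,\tag{7}$$

where $\zeta=\sum_{i\in B}(\mathbf 1\{y_i=1\}-\sigma(w^*\cdot x_i))x_i^\eta$. Every summand of $F$ is nonnegative, and every summand of $\zeta$ is centered.

*The right side of (7).* Apply Bernstein's inequality [21] along $w$ and along a $1/2$-net of the unit sphere of $w^\perp$, of size at most $5^d$. With probability at least $1-4e^{-t}$,

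$$\eta\|\zeta_\perp\|\le C(\sqrt{Ht}+t),\qquad |\zeta_\parallel|\le C\big(\sqrt{(H+J)t}+t\big).$$

On $W$ we have $|\Delta_\parallel|\le4$ and $\|\Delta_\perp\|\le4\eta$. Thus

$$\zeta\cdot\Delta\le C\big(\sqrt{Ht}+t+\sqrt{Jt}\,|\Delta_\parallel|\big).\tag{8}$$

*The left side of (7).* We use the small-ball method [22]. Call $v\in W$ *bad* if $v=0$ or $\angle(Tv,Tw^*)\ge1/30$. A bad vector has $\|T\Delta\|\ge1/31$. For long $i$ define

$$E_i(v)=\{v\cdot x_i^\eta\ge0,\ w^*\cdot x_i^\eta\le-1/\kappa\}.$$

For bad $v$ this event has probability at least $\kappa^{-2}$. To see this, take $f$ and $g$ in (R2) along $Tv$ and $Tw^*$, with $f=-g$ if $v=0$. On $E_i(v)$, the $i$th summand of $F$ is at least $(\frac12-\sigma(-1/\kappa))/\kappa=cm_i$.

For short $i$ define

$$E_i(v)=\{|v\cdot x_i|\le C_2,\ |w^*\cdot x_i|\le C_2,\ |\Delta\cdot x_i|\ge\|A_i\Delta\|/\kappa\}.$$

The last condition has probability at least $\kappa^{-2}$, by (R2) with $g=-f$ along $A_i\Delta$. By the subexponential bounds, a large $C_2=C_2(\kappa)$ gives $\Pr(E_i(v))\ge\kappa^{-2}/2$. On this event the summand is at least $\sigma'(C_2)\|A_i\Delta\|^2/\kappa^2$. For bad $v$, (6) bounds this below by $c(m_i+a_i^2\Delta_\parallel^2)$.

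Each event is described by a bounded number of polynomial inequalities in $v$ of degree at most two. The family therefore has VC dimension $O(d)$ [23]. Fix weights $\omega_i\in[0,1]$. Symmetrization, Dudley's entropy bound and the bounded differences inequality [21] show that, with probability at least $1-e^{-t}$,

$$\sup_v\sum_i\omega_i\big(\Pr(E_i(v))-\mathbf 1_{E_i(v)}\big)\le C\Big(t\sum_i\omega_i^2\Big)^{1/2}.$$

Consequently $\sum_i\omega_i\mathbf 1_{E_i(v)}\ge c\sum_i\omega_i-Ct$ for all bad $v$. Use this with $\omega_i=m_i$ and with $\omega_i=a_i^2\mathbf 1\{i\text{ short}\}$. We obtain

$$F(v)\ge c(H+J\Delta_\parallel^2)-Ct\qquad\text{for all bad }v.\tag{9}$$

*Conclusion.* Suppose that $\hat w$ is bad. Combine (7)–(9), and use $C\sqrt{Jt}\,|\Delta_\parallel|\le cJ\Delta_\parallel^2+C't$. This gives $H\le C(\sqrt{Ht}+t)$, which is impossible for large $C_1$.

So $\hat w$ is not bad, and some positive multiple $v$ of it satisfies $\|T(v-w^*)\|\le0.1$. The component of $v$ along $w^*$ is at least $0.9$. Its component orthogonal to $w^*$ has length at most $0.1\sin\angle(w,w^*)+0.1\eta\le0.2\eta$. Hence $\angle(\hat w,w^*)\le\eta/4$. □

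**Lemma 2 (Batch size).** *Suppose that $\mathcal M(N,n,\varepsilon)>16\kappa\tau_K$. Fix a unit vector $w$ and a round $k=K-j$. With probability at least $1-2e^{-t_k}$, Step 2 reaches its threshold with $|B|\le2^{-j-1}n+4\tau_k$.*

*Proof.* Choose $q$ feasible in (2) at scale $\varepsilon$, with value $M_0\ge16\kappa\tau_K$. Let $\nu$ be the measure with density $Nqp_\varepsilon$ relative to the law of $r$. Its mass is at most $n$, and $\int m_\varepsilon\,d\nu=M_0$. Note that $\eta/\varepsilon\ge2^j$ and $\tau_k\le2^j\tau_K$.

We will mark examples in the margin independently, so that the expected sum of $m_\eta$ over marked examples is $2\tau_k$.

First suppose that $\{r<1/\eta\}$ contributes at least half of $M_0$. Then $\int_{r<1/\eta}m_\eta\,d\nu\ge4^jM_0/2$, and

$$\beta:=\frac{2\tau_k}{\int_{r<1/\eta}m_\eta\,d\nu}\le\frac{2^{-j}}{4\kappa}.$$

Mark an example in the margin with $r<1/\eta$ with probability $\beta q(r)p_\varepsilon(r)/\Pr(\text{margin}\mid r)$. This is at most one by (1). The expected number of marks is at most $\beta n\le2^{-j-2}n$.

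Otherwise, $p_\varepsilon m_\varepsilon\le\varepsilon$ implies $N\varepsilon\Pr(r\ge1/\eta)\ge M_0/2$. The expected number of long examples in the margin is then at least $\eta M_0/(2\kappa\varepsilon)\ge2\tau_k$. Mark them with a common probability, so that the expected number of marks is $2\tau_k$.

In both cases the expected number of marks is at least $2\tau_k$, because $m_\eta\le1$. By Chernoff's bounds, except with probability $2e^{-\tau_k/4}\le2e^{-t_k}$, the marked sum is at least $\tau_k$ and the number of marks is at most twice its mean. Step 2 takes the largest values of $m_\eta$ first, so it needs no more examples than were marked. □

*Proof of Theorem 2.* Suppose that a round at scale $\eta$ achieves $\angle(\hat w,w^*)\le\eta/4$. Rounding moves $\hat w/\|\hat w\|$ by at most $\eta/8$, so the new $w$ is within angle $\eta/2$ of $w^*$. The rounded vector is a lattice point within distance $\eta$ of $w^*/\|w^*\|$. Comparing volumes, there are at most $(4.5\sqrt{2\pi e})^d\le e^{3d}$ such points.

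Thus, as long as the earlier rounds succeed, round $k$ starts from a member of a nonrandom set of at most $e^{3d}$ vectors satisfying $\sin\angle(w,w^*)\le2^{-k}$. This also holds for $k=0$. Apply both lemmas to every member of each set. The total failure probability is at most $\sum_k8e^{3d-t_k}\le\delta$.

Outside the failure event, induction gives a final angle of at most $2^{-K-1}\le\varepsilon$. The number of labels is at most $n+4\sum_k\tau_k$, which is within the stated bound. □

### 4.3 Hinge Updates with an Unknown Link

For spherically symmetric features, a normalized form of the gradient step in [1] can replace logistic retraining. The reason is the classical fact that, under such symmetry, the average of $yx$ points toward the target for any monotone link (see, e.g., [24]).

The **hinge variant** runs Algorithm 1 with accuracy $\varepsilon/4$, and replaces $3d$ in $t_k$ by a sufficiently large absolute multiple of $d$. It repeats Steps 2–4 eight times in each round, with grid width $\eta/(50\sqrt d)$. Step 3 becomes

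$$G=\sum_{i\in B}y_i(x_i^\eta)_\perp,\qquad \hat w=\cos(\eta/2)\,w+\sin(\eta/2)\,G/\|G\|.$$

If $G=0$, any unit vector orthogonal to $w$ is used.

**Theorem 3 (Unknown link).** *Let $P$ be spherically symmetric. Suppose that $\mathbb E[y\mid x]=\psi(\theta\cdot x)$, where $\|\theta\|=1$ and $\psi$ is nondecreasing, with $\psi(s)-\psi(s')\ge\lambda(s-s')$ for $-1\le s'\le s\le1$ and some $\lambda>0$. Then the hinge variant satisfies Theorem 2, with $\theta$ in place of $w^*$ and with $C_1,C$ depending only on $\lambda$.*

*Proof.* By Proposition 1 below, $P$ is regular with an absolute constant. Fix $w$, put $\phi=\angle(w,\theta)$, and use the conditioning and notation of Lemma 1, with $H\ge C_1t$. We claim that, with probability at least $1-2e^{-t}$, one update gives an angle of at most $\max\{\phi-\eta/4,\,2\eta\}$.

Rounding changes angles by at most $\eta/50$. The claim is therefore immediate if $\phi<\eta$. It also holds if $\phi>\pi-\eta/10$, since any update then ends at angle at least $0.38\eta$ from $-\theta$.

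In the remaining case $\sin\phi\ge\eta/20$. Put $h=\theta_\perp/\|\theta_\perp\|$, $u=w\cdot z_i$ and $s=|h\cdot z_i|$. By symmetry,

$$\mathbb E[y_i(z_i)_\perp]=\tfrac12\mathbb E\Big[s\big(\psi(r_iu\cos\phi+r_is\sin\phi)-\psi(r_iu\cos\phi-r_is\sin\phi)\big)\Big]h .$$

The integrand is nonnegative. By (1) and the Paley–Zygmund inequality on the sphere, the event $\{|u|\le b_i/80,\ s\ge1/2\}$ has conditional probability at least $c$. On it, the interval between the two arguments of $\psi$ has center at most $r_ib_i/80$ in absolute value and half-width at least $r_i\eta/40$. For both short and long $i$, it therefore meets $[-1,1]$ in length at least $\rho_i\eta/40$.

It follows that $\eta\,\mathbb EG=\mu h$ with $\mu\ge c\lambda H$. Bernstein's inequality and a net give $\eta\|G-\mathbb EG\|\le C(\sqrt{Ht}+t)$. For large $C_1$ this implies $\big\|G/\|G\|-h\big\|\le1/10$. The new angle is at most $\phi-\eta/2+\eta/12+\eta/50$, which proves the claim.

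Eight updates turn $\phi\le4\eta$ into $\phi\le2\eta$, and initially $\phi\le\pi<4$. Each round involves $e^{O(d)}$ possible grid vectors, so the union bound in the proof of Theorem 2 applies. Lemma 2 does not involve labels. We apply it with budget $n/8$, using $\mathcal M(N,n/8,\varepsilon/4)\ge\mathcal M(N,n,\varepsilon)/512$. □

### 4.4 Regular Distributions

**Proposition 1.** *Suppose that, given $r$, the vector $z$ is distributed as $\sqrt d\,Z/\|Z\|$ for an isotropic log-concave $Z$, whose law may depend on $r$. Then $P$ is regular with an absolute constant. In particular, this holds for every spherically symmetric $P$.*

*Proof.* We use the following published facts. Marginals of $Z$ are isotropic and log-concave. In dimension at most four, their densities are at least $c$ on the ball of radius $1/9$, and at most $Ce^{-c\|a\|}$ at each point $a$ [25,26]. An isotropic log-concave vector in $\mathbb R^k$ has norm below $\sqrt k/2$ with probability at most $Ce^{-c\sqrt k}$ [27].

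Put $\ell=\|Z\|/\sqrt d$. Let $U$ be a subspace of dimension at most three. Condition on the projection of $Z$ onto $U$ being $a$, where $\|a\|\le1/9$. The component in $U^\perp$ is log-concave. By the density bounds, its one-dimensional marginals have densities at most $Ce^{-c|s|}$. Its mean thus has norm at most $C$, and its covariance lies between $cI$ and $CI$. Therefore

$$\mathbb E[\ell^4\mid a]\le C,\qquad \Pr(\ell<c\mid a)\le Ce^{-c\sqrt d},\qquad \Pr(c'\le\ell\le C'\mid a)\ge\tfrac12.\tag{10}$$

For large $d$, the third bound follows from the first two. For bounded $d\ge4$, use the first bound and the bounded density of one coordinate in $U^\perp$.

*(R1).* Take $U=\operatorname{span}(w)$ and a unit $v\perp w$. Since $z=Z/\ell$ and $|v\cdot z|\le\sqrt d$, (10) gives $\Pr(|v\cdot z|\ge s\mid a)\le Ce^{-cs}$. Taking $U=\{0\}$ gives the same bound unconditionally, which settles $b\ge1$.

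For $b<1$, the event $|w\cdot z|\le b$ means $\ell\ge|w\cdot Z|/b$. Split according to whether $|w\cdot Z|\le1/9$. The Cauchy–Schwarz inequality and the fourth moment bound show that the probability in (R1) is at most

$$Ce^{-cs}\Big(\int_{\mathbb R}\min\{1,b^2/a^2\}\,da+b^2\Big)\le Cbe^{-cs}.$$

*(R2).* Take $U=\operatorname{span}(w,f,g)$, $h=(f-g)/\|f-g\|$ and $\beta=\min\{c'/2,1/10\}$. Then $f\cdot h=-g\cdot h\ge\sin(1/60)$. By the density lower bound, the projection of $S_bZ$ onto $U$ lies within $\beta/100$ of $\beta h$ with probability at least $cb$. On this event,

$$|w\cdot Z|\le2\beta b,\qquad f\cdot S_bZ\ge0,\qquad g\cdot S_bZ\le-\beta/200 .$$

With conditional probability at least $1/2$ we also have $c'\le\ell\le C'$. Dividing by $\ell$ proves (R2). For a spherically symmetric $P$, take $Z$ Gaussian. □

## 5 Separation between MMC and Simple Margin

Cai et al. [1] observe that MMC becomes simple margin when its band is narrowed to hold a single example. We show that this narrowing can lose the benefit of a large pool.

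By *simple margin* we mean that step $t$ queries the unlabeled pool example minimizing $|w_t\cdot x|$, with ties broken by index. The vector $w_t$ may be any randomized function of the labeled examples collected so far. This includes a retrained SVM with any regularization.

**Theorem 4 (Simple margin).** *Suppose that $r$ and $z$ are independent. For every pool size, an $\varepsilon$-accurate simple margin learner needs*

$$n\ge\frac{cd}{\mathbb E\min\{1,\varepsilon^2r^2\}},$$

*where $c>0$ is absolute.*

*Proof.* Fix $w^*$, the random bits, $z_i$, and all other examples with their labels. Run the learner with example $i$ removed. Let $w_t$ be its models and $s_t$ the absolute scores of its selected examples, with $s_t=\infty$ if none remain.

The actual run agrees with this one until it selects $i$. Hence $i$ is queried exactly when $r_i|w_t\cdot z_i|$ is below $s_t$, or wins a tie, at some step. The indicator of this event is nonincreasing in $r_i$, while $m_\eta(r_i)$ is nondecreasing. Chebyshev's association inequality gives

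$$\mathbb E[\mathbf 1\{i\text{ queried}\}\,m_\eta(r_i)]\le\Pr(i\text{ queried})\,\mathbb E\,m_\eta(r).$$

Sum over $i$, and apply (4) with $m_{100\varepsilon}\le10^4m_\varepsilon$. □

## 6 Explicit Rates

We now evaluate the bounds, taking $\delta=0.1$. Put

$$N_0(\varepsilon)=\frac{d}{\varepsilon^2\,\mathbb E\min\{r^2,r,1/\varepsilon\}},\qquad L(\varepsilon)=\Big(d+\ln\ln\frac1\varepsilon\Big)\ln\frac1\varepsilon .$$

### 6.1 Arbitrary Norms

**Corollary 1.** *Let $P$ be $\kappa$-regular.*

*(a) The passive sample complexity is $\Theta(N_0)$.*

*(b) If $r$ is unbounded, clipped MMC needs only $O(L)$ labels from a pool of size $Cd/(\varepsilon\Pr(r\ge1/\varepsilon))$. If $r\le R$ almost surely, every learner needs $\Omega(d/(\varepsilon R)^2)$ labels, whatever the pool size.*

*(c) Fix $P$ and let $\varepsilon\to0$. If $\mathbb Er=\infty$, clipped MMC needs $o(N_0)$ labels from a pool of size $CN_0$. If $\mathbb Er<\infty$, every learner with a pool of size $O(N_0)$ needs $\Omega(N_0)$ labels, with a constant that may depend on $P$ and on the pool size constant.*

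*Proof.* We have $p_\varepsilon m_\varepsilon=\varepsilon^2\min\{r^2,r,1/\varepsilon\}$. Thus $\mathcal M(N,N,\varepsilon)=dN/N_0$. A passive learner can simulate Algorithm 1 on its fully labeled sample, so Theorems 1 and 2 give (a).

For $1\le s\le1/\varepsilon$, splitting (2) at $r=s$ gives

$$\varepsilon^2s^2\min\{n,\ N\,\mathbb E[p_\varepsilon;\,r\ge s]\}\le\mathcal M(N,n,\varepsilon)\le\varepsilon^2\big(ns^2+N\,\mathbb E[r;\,r>s]\big).\tag{11}$$

The lower bound with $s=1/\varepsilon$ proves the first part of (b). The second follows from $\mathcal M\le n\varepsilon^2R^2$.

Suppose that $\mathbb Er=\infty$, and fix $s$. The choice $q=\mathbf 1\{r>s\}$ retains a $1-o(1)$ fraction of $\mathcal M(N,N,\varepsilon)$ and uses budget at most $N\Pr(r>s)$. Since $s$ is arbitrary and $N_0\ge d/\varepsilon\gg L$, the first part of (c) follows.

If $\mathbb Er<\infty$, then $\varepsilon^2N_0$ tends to a positive finite limit. Choose a fixed $s$ for which the last term in (11) is less than half the bound $cd$ of Theorem 1. This forces $n=\Omega(d/\varepsilon^2)=\Omega(N_0)$. □

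### 6.2 Power Tails

Let $P$ be the multivariate Student distribution with $\alpha$ degrees of freedom and identity scale matrix. It is spherically symmetric, and $\Pr(r\ge s)\asymp s^{-\alpha}$ for $s\ge1$. Constants in this subsection depend only on $\alpha$.

For $1\le s\le1/\varepsilon$ we have $\mathbb E[p_\varepsilon;r\ge s]\asymp s^{-\alpha-1}$. If $\alpha>1$, then also $\mathbb E[r;r>s]\asymp s^{1-\alpha}$. For $\alpha>1$ and $n\le N$, use (11) with $s=\min\{(N/n)^{1/(\alpha+1)},1/\varepsilon\}$, together with $\mathcal M\le n$. This gives

$$\mathcal M(N,n,\varepsilon)\asymp n\min\big\{1,\ \varepsilon^2(N/n)^{2/(\alpha+1)}\big\}.$$

If $\alpha<1$, then $N_0\asymp d/\varepsilon^{1+\alpha}$, which is already the pool size in Corollary 1(b). Theorems 1, 2 and 4 now give Table 1.

**Table 1.** Labels needed on Student features, up to constants, for $d\ge\ln\ln\frac1\varepsilon$ and $\Lambda\ge C$.

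| Tail index | Passive learning | Simple margin with any pool (lower bound) | Optimum with pool size $\Lambda N_0$, attained by clipped MMC |
|---|---|---|---|
| $\alpha>2$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ | $d\varepsilon^{-2}\Lambda^{-2/(\alpha-1)}+d\ln\frac1\varepsilon$ |
| $1<\alpha<2$ | $d/\varepsilon^2$ | $d/\varepsilon^\alpha$ | $d\varepsilon^{-2}\Lambda^{-2/(\alpha-1)}+d\ln\frac1\varepsilon$ |
| $0<\alpha<1$ | $d/\varepsilon^{1+\alpha}$ | $d/\varepsilon^\alpha$ | $d\ln\frac1\varepsilon$ |

For example, take $\alpha=3$. Simple margin improves on passive learning by at most a constant factor, whatever the pool size. The label cost of clipped MMC falls in inverse proportion to the pool size until it reaches $d\ln\frac1\varepsilon$, and no learner does better by more than a constant factor.

The gain requires variation in the norms. For standard Gaussian features, splitting (2) at $r^2=C(1+\ln(N/n)/d)$ gives $\mathcal M\le C\varepsilon^2n(1+\ln(N/n)/d)$. No rule then saves more than a constant factor as long as $N/n\le e^{O(d)}$.

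## 7 Conclusions

Under logistic noise of approximately known scale and regular directions, clipped squared model change determines how labels can be exchanged for unlabeled examples. Selecting the longest examples in the margin attains the optimal exchange up to constant factors when $d\ge\ln\ln\frac1\varepsilon$. Selecting the closest ones can require exponentially more labels.

For smaller $d$, our bounds leave an additive gap of $O(\ln\frac1\varepsilon\ln\ln\frac1\varepsilon)$ labels. The upper bounds concern the clipped batch algorithms described here. We have not proved them for unclipped MMC with full SVM retraining, and we report no experiments.
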